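\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm,float}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}

\begin{document}

\title{A Short Convergence Proof for a Randomized Coordinate Descent Method under Linearly Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A separable convex function can be minimized under a zero-sum constraint by repeatedly adjusting two randomly chosen blocks, as in the method of Necoara, Nesterov, and Glineur \cite{NNG}. Fang, Xu, and Ying \cite{FXY} obtained sublinear and linear rates for this method in terms of the initial distance to the solution set. We give a short, self-contained proof of their theorem, with both bounds halved. The proof rests on two facts. In mean square distance to a solution, a random step acts exactly like a full gradient step taken with probability $1/(N-1)$, where $N$ is the number of blocks. The full step, in turn, is controlled by estimating the objective at a single point. The same two facts yield iteration complexities in probability.
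\end{abstract}

\section{Introduction}

Randomized block-coordinate descent (RBCD) methods keep their iterations cheap by changing only a few randomly selected variables at a time. Nesterov \cite{Nes12} introduced two ways of analyzing them. The first, carried over to composite problems by Richt\'arik and Tak\'a\v{c} \cite{RT}, gives bounds that involve the radius of a level set. The second, carried over by Lu and Xiao \cite{LX}, follows a potential made of the objective gap and the squared distance to a solution. Its bounds involve only the starting point.

Our subject is the resource allocation problem (see, e.g., \cite{XB})
\begin{equation}\label{eq:problem}
\min_{x_1,\ldots,x_N\in\mathbb{R}^n}\ f(x):=\sum_{i=1}^N f_i(x_i)
\qquad\text{subject to}\qquad \sum_{i=1}^N x_i=0,
\end{equation}
where $N\ge2$. Since one block cannot move alone, Necoara, Nesterov, and Glineur \cite{NNG} update two or more at once, and they analyze the resulting method by the first technique. Fang, Xu, and Ying \cite{FXY} sharpened the rates of the two-block method by the second. They construct a basis of the feasible subspace, verify a matrix identity on that basis, and insert the identity into the potential argument of \cite{LX}. Later, Monnoyer de Galland et al.\ \cite[Proposition 1]{MVH21} showed that the expected squared distance itself contracts when the $f_i$ are strongly convex functions of one variable with common constants. Their proof reaches the linear factor of \cite{FXY} in that special case, using the Laplacian of the complete graph and the cocoercivity inequality for strongly convex functions. Strongly convex problems on general graphs are treated in \cite{MVH22}.

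We show that the squared distance alone gives the whole theorem of \cite{FXY}, for arbitrary Lipschitz constants and with or without strong convexity. Two observations make the argument short. First, the change in the squared distance is a \emph{linear} function of the random step. Hence only the mean step is needed, and this is a one-line sum once the gradient is centered. Second, a separable function obeys its quadratic upper bound in all directions, whereas \cite{Nes12,LX} assume such a bound only along blocks. We may therefore apply it at a point that the algorithm need not visit, and one such point gives both rates. No basis, matrix identity or mixed potential is required.

The ingredients have precedents. The mean step can be read off from a matrix computed in the proof of \cite[Theorem 3.3]{NNG}, and identity \eqref{eq:linearize} below appears in matrix form in \cite[Lemma 2.2]{NT}. For uncoupled blocks, comparing a random step with a full step is standard; see \cite[Lemma 1]{LX} and \cite{CP}. Our test point comes from the classical proof of cocoercivity \cite[Theorem 2.1.5]{Nes04}. The bound in probability borrows the truncation idea of \cite{RT} and the division into two phases used in \cite{LX,FXY}. What we contribute is their combination into a short proof, in which none of these results is assumed.

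Section 2 describes the method, states the theorems and compares them with those of \cite{FXY}. Section 3 contains two lemmas followed by the proofs of the theorems, and Section 4 concludes.

\section{Main results}

We keep the setting of \cite{FXY}. Write $S=\{x\in\mathbb{R}^{nN}:\sum_i x_i=0\}$ for the feasible subspace, $f^*$ for the optimal value of \eqref{eq:problem}, and $X^*$ for the solution set, which is taken to be nonempty. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

\begin{assumption}\label{as:basic}
For every $i$, the function $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable, and $\nabla f_i$ is $L_i$-Lipschitz, where $L_i>0$.
\end{assumption}

Put $\langle x,y\rangle_L=\sum_iL_i\langle x_i,y_i\rangle$ and $\|x\|_L^2=\langle x,x\rangle_L$. For all $x,y\in\mathbb{R}^{nN}$,
\begin{equation}\label{eq:bounds}
\frac{\mu_f}{2}\|y-x\|_L^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac12\|y-x\|_L^2 .
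\end{equation}
The upper bound follows by integrating each $\nabla f_i$ along the segment from $x_i$ to $y_i$. The convexity parameter $\mu_f$ is by definition the largest constant for which the lower bound holds, so $0\le\mu_f\le1$. Set
\begin{equation}\label{eq:prob}
q=\frac1{N-1},\qquad W=\sum_{t=1}^N\frac1{L_t},\qquad
p_{ij}=\frac qW\Big(\frac1{L_i}+\frac1{L_j}\Big)\quad(i\ne j).
\end{equation}
Then $\sum_{i<j}p_{ij}=1$. The method of \cite{NNG} starts from a point $x^0\in S$ and stays in $S$.

\begin{algorithm}[H]
\caption{Randomized two-block descent}\label{alg}
\begin{algorithmic}
\STATE For $k=0,1,2,\ldots$
\STATE 1. Independently of the past, draw an unordered pair $\{i,j\}$ with probability $p_{ij}$.
\STATE 2. Set $x^{k+1}=x^k+d$, where $d_i=-d_j=\dfrac{\nabla f_j(x^k_j)-\nabla f_i(x^k_i)}{L_i+L_j}$ and $d_t=0$ for $t\ne i,j$.
\end{algorithmic}
\end{algorithm}

Let $\tilde R(x)=\min_{x^*\in X^*}\|x-x^*\|_L$. The main theorem is the following.

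\begin{theorem}\label{thm:exp}
Under Assumption \ref{as:basic}, the iterates of Algorithm \ref{alg} satisfy, for every $k\ge0$,
\begin{equation}\label{eq:sublinear}
\E[f(x^k)]-f^*\le\frac{N-1}{N+k-1}\cdot\frac{\tilde R^2(x^0)}2 .
\end{equation}
If $\mu_f>0$, they also satisfy
\begin{equation}\label{eq:linear}
\E[f(x^k)]-f^*\le\Big(1-\frac{2\mu_f}{(N-1)(1+\mu_f)}\Big)^k\,\frac{\tilde R^2(x^0)}2 .
\end{equation}
\end{theorem}

To state its consequence in probability, let $R(x^0)=\sup\{\tilde R(x):x\in S,\ f(x)\le f(x^0)\}$ and $\log_+t=\max\{\log t,0\}$.

\begin{theorem}\label{thm:prob}
Let Assumption \ref{as:basic} hold, and let $0<\epsilon<f(x^0)-f^*$ and $0<\rho<1$. If $R(x^0)<\infty$, then
\begin{equation}\label{eq:highprob}
\Prob[f(x^k)-f^*\le\epsilon]\ge1-\rho
\end{equation}
whenever
\[
k\ge K:=\frac{(N-1)R^2(x^0)}{2\epsilon}\Big[1+\log_+\frac{\tilde R^2(x^0)}{R^2(x^0)\rho}\Big]-N+3 .
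\]
If $\mu_f>0$, then \eqref{eq:highprob} holds whenever
\[
k\ge\tilde K:=\frac{(N-1)(1+\mu_f)}{2\mu_f}\log\frac{\tilde R^2(x^0)}{2\rho\epsilon}.
\]
\end{theorem}

Before proving these statements, we relate them to \cite{FXY}. Theorem \ref{thm:exp} has the same hypotheses as \cite[Theorem 1]{FXY}, and each of its bounds is half of the bound given there. Accordingly, $\tilde K$ is the strongly convex threshold of \cite[Theorem 2]{FXY} with the argument of the logarithm halved.

For the convex case, write $z=\log\big(\tilde R^2(x^0)/(R^2(x^0)\rho)\big)$. The threshold in \cite[Theorem 2]{FXY} is
\[
K'=\frac{2(N-1)R^2(x^0)}{\epsilon}\,(1-\log2+z)-N+3 .
\]
For $z\ge0$ we have $1+z<4(1-\log2+z)$, so $K<K'$. For $z<0$ we do not claim the threshold $K'$. In that range the second phase of the proof in \cite{FXY} has a negative number of steps, and the assertion can fail. For example, take $n=2$, $L_i=1$ and $f_i(a,b)=\frac12(a^2+b^2/10)$. Let $x^0_1=-x^0_2=(1,0)$, with all other blocks zero, and let $\epsilon=\rho=\frac12$. Then $\tilde R^2(x^0)=2$, $R^2(x^0)=20$ and
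\[
K'=80(N-1)(1-\log10)-N+3<0,
\]
yet \eqref{eq:highprob} is false at $k=0$ because $f(x^0)-f^*=1$. This is the reason for the $\log_+$ in $K$.

\section{Proofs of main results}

\subsection{Preliminary results}

Fix $x\in S$ and $x^*\in X^*$, and put $u=x-x^*$. Since $x^*$ minimizes $f$ on the subspace $S$, the gradient $\nabla f(x^*)$ is orthogonal to $S$. Thus \eqref{eq:bounds} at $x^*$ reads
\begin{equation}\label{eq:opt}
\mu_f\|s\|_L^2\le2\big(f(x^*+s)-f^*\big)\le\|s\|_L^2\qquad(s\in S).
\end{equation}
Center the gradient at $x$ by setting
\[
g_i=\frac{\nabla f_i(x_i)-\lambda}{L_i},\qquad\text{where}\quad
\lambda=\frac1W\sum_{t=1}^N\frac{\nabla f_t(x_t)}{L_t}.
\]
The choice of $\lambda$ makes $\sum_ig_i=0$, and $\sum_i\langle\lambda,s_i\rangle=0$ for $s\in S$. Hence
\begin{equation}\label{eq:g}
g\in S\qquad\text{and}\qquad\langle\nabla f(x),s\rangle=\langle g,s\rangle_L\quad(s\in S).
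\end{equation}
In other words, $x-g$ is the full gradient step within $S$, and $u-g$ is its error. The first lemma compares the random step with this full step.

\begin{lemma}\label{lem:random}
Let $x^+=x+d$ be obtained from $x$ by one step of Algorithm \ref{alg}. Then $f(x^+)\le f(x)$ and
\[
\E\|x^+-x^*\|_L^2=(1-q)\|u\|_L^2+q\|u-g\|_L^2 .
\]
\end{lemma}

\begin{proof}
If $\{i,j\}$ is drawn, then $d_i=-d_j=(L_jg_j-L_ig_i)/(L_i+L_j)$, so
\begin{equation}\label{eq:linearize}
\|d\|_L^2=(L_i+L_j)\|d_i\|^2=\langle L_jg_j-L_ig_i,d_i\rangle=-\langle g,d\rangle_L .
\end{equation}
By \eqref{eq:bounds} and \eqref{eq:g}, this gives $f(x^+)\le f(x)-\frac12\|d\|_L^2\le f(x)$. Next, since $\sum_jg_j=0$, every block $i$ satisfies
\[
\E[d_i]=\sum_{j\ne i}p_{ij}\frac{L_jg_j-L_ig_i}{L_i+L_j}
=\frac qW\sum_{j=1}^N\Big(\frac{g_j}{L_i}-\frac{g_i}{L_j}\Big)=-qg_i ,
\]
where the added term $j=i$ is zero. By \eqref{eq:linearize}, $\|u+d\|_L^2=\|u\|_L^2+\langle2u-g,d\rangle_L$. Its expectation is therefore $\|u\|_L^2-q\langle2u-g,g\rangle_L=(1-q)\|u\|_L^2+q\|u-g\|_L^2$.
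\end{proof}

The second lemma bounds the error of the full step.

\begin{lemma}\label{lem:full}
We have $(1+\mu_f)\|u-g\|_L^2\le\|u\|_L^2-2\big(f(x)-f^*\big)$.
\end{lemma}

\begin{proof}
Estimate $f$ at the point $x^*+g=x+(g-u)$, from below by \eqref{eq:bounds} and \eqref{eq:g}, and from above by \eqref{eq:opt}:
\[
f(x)+\langle g,g-u\rangle_L+\frac{\mu_f}2\|u-g\|_L^2\le f(x^*+g)\le f^*+\frac12\|g\|_L^2 .
\]
Now substitute $2\langle g,g-u\rangle_L=\|g\|_L^2+\|u-g\|_L^2-\|u\|_L^2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:exp} and \ref{thm:prob}}

Write $\Delta_k=f(x^k)-f^*$. By Lemma \ref{lem:random}, this sequence is nonincreasing along every run.

\begin{proof}[Proof of Theorem \ref{thm:exp}]
As $\mu_f\ge0$, the two lemmas give, for all $x\in S$ and $x^*\in X^*$,
\begin{equation}\label{eq:onestep}
\E\|x^+-x^*\|_L^2\le\|x-x^*\|_L^2-2q\big(f(x)-f^*\big).
\end{equation}
Take $x^*$ nearest to $x^0$ and put $r_k=\|x^k-x^*\|_L$. Then $r_0=\tilde R(x^0)$, and $2\Delta_k\le r_k^2$ by \eqref{eq:opt}. Using the monotonicity of $\Delta_k$ and then summing \eqref{eq:onestep}, we get
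\[
2(1+qk)\,\E[\Delta_k]\le\E[r_k^2]+2q\sum_{l=0}^{k-1}\E[\Delta_l]\le r_0^2,
\]
which is \eqref{eq:sublinear}.

By \eqref{eq:opt} we also have $2(f(x)-f^*)\ge\mu_f\|u\|_L^2$, so Lemma \ref{lem:full} gives $\|u-g\|_L^2\le\frac{1-\mu_f}{1+\mu_f}\|u\|_L^2$. Inserting this into Lemma \ref{lem:random} and iterating, we obtain
\[
2\,\E[\Delta_k]\le\E[r_k^2]\le\Big(1-\frac{2q\mu_f}{1+\mu_f}\Big)^kr_0^2,
\]
which is \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
Write $R=R(x^0)$ and $M=R^2/(2q\epsilon)$. Since $2\epsilon<2\Delta_0\le\tilde R^2(x^0)\le R^2$, we have $M>N-1\ge1$. Let $Y_k=\tilde R^2(x^k)$ if $\Delta_k>\epsilon$, and $Y_k=0$ otherwise. By monotonicity, $Y_k\le R^2$ always, and $Y_{k+1}=Y_k=0$ if $\Delta_k\le\epsilon$. If $\Delta_k>\epsilon$, then \eqref{eq:onestep}, with $x^*$ nearest to $x^k$, gives
\[
\E[Y_{k+1}\mid x^k]\le Y_k-2q\epsilon\le(1-1/M)Y_k .
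\]
Hence $\E[Y_l]\le e^{-l/M}\tilde R^2(x^0)$ for all $l\ge0$.

Let $m=\lceil M\rceil-N+1\ge0$, so that $2\epsilon(1+qm)\ge R^2$. Markov's inequality and \eqref{eq:sublinear}, applied to the run that starts at $x^l$, yield
\[
\Prob[\Delta_{l+m}>\epsilon\mid x^l]\le\frac{Y_l}{2\epsilon(1+qm)}\le\frac{Y_l}{R^2};
\]
when $\Delta_l\le\epsilon$, all three terms are zero. Choosing $l=\big\lceil M\log_+\big(\tilde R^2(x^0)/(R^2\rho)\big)\big\rceil$ and taking expectations, we find
\[
\Prob[\Delta_{l+m}>\epsilon]\le e^{-l/M}\tilde R^2(x^0)/R^2\le\rho .
\]
Since $l+m\le K$ and $\Delta_k$ is nonincreasing, the first assertion follows.

If $\mu_f>0$ and $k\ge\tilde K$, then Markov's inequality and \eqref{eq:linear} give
\[
\Prob[\Delta_k>\epsilon]\le\frac{\tilde R^2(x^0)}{2\epsilon}\exp\Big(-\frac{2q\mu_fk}{1+\mu_f}\Big)\le\rho .\qedhere
\]
\end{proof}

\begin{remark}
Moving the test point gives the best possible linear factor. Carried out at $x-t(u-g)$, the estimate in Lemma \ref{lem:full} becomes
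\[
\big(2t-(1-\mu_f)t^2\big)\|u-g\|_L^2\le\|u\|_L^2-2\big(f(x)-f^*\big)\le(1-\mu_f)\|u\|_L^2 .
\]
Take $t=1/(1-\mu_f)$, or $t=1$ if $\mu_f=1$. Then $\|u-g\|_L\le(1-\mu_f)\|u\|_L$, so the factor in \eqref{eq:linear} may be replaced by $1-q\mu_f(2-\mu_f)$. No smaller factor is valid under Assumption \ref{as:basic}. Indeed, for $f_i(x_i)=\frac\mu2L_i\|x_i\|^2$ with $0<\mu\le1$ we have $\mu_f=\mu$ and $g=\mu u$, so Lemma \ref{lem:random} gives
\[
\E[\Delta_k]=\frac\mu2\big(1-q\mu(2-\mu)\big)^k\tilde R^2(x^0).
\]
The analogous factor for unconstrained block-coordinate descent was obtained by Taylor and Bach \cite[Theorem 17]{TB}.
\end{remark}

\section{Conclusions}

The rates of \cite{FXY} follow, with smaller constants, from the mean of one random step and the value of the objective at one test point. Separability enters the analysis only through the upper bound in \eqref{eq:bounds}. The algorithm enters only through the relations $d\in S$, $\|d\|_L^2=-\langle g,d\rangle_L$ and $\E[d]=-qg$. The last of these depends on the probabilities \eqref{eq:prob}, and it would be of interest to find an equally short argument for pairs drawn from a sparse communication graph.

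\end{document}
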